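\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Cumulative constraints in online convex optimization:\\ a proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Yuan and Lamperski that their clipped gradient algorithm has regret $O(\sqrt T)$ and satisfies $\sum_{t=1}^T([g_i(x_t)]_+)^2=O(\sqrt T)$ for each of $m$ convex constraints. The original argument bounds the regret of an augmented Lagrangian and extracts both conclusions from a joint inequality. We observe instead that the update is the projected average of $m+1$ ordinary subgradient steps, of which $m$ never move away from a feasible point. The constraints then drop out of the regret analysis, and the loss values drop out of the violation analysis. The algorithm, parameters and assumptions are unchanged. The same two recursions also cover strongly convex losses.
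\end{abstract}

\section{Introduction}

Online convex optimization (OCO) models decisions that must be made before their cost is known. In round $t$ a learner picks $x_t$, and a convex loss $f_t$ is then revealed. The learner is compared with a fixed point $z$ of a feasible set $S$ through
\[
\Reg_T(z)=\sum_{t=1}^T\big(f_t(x_t)-f_t(z)\big).
\]
Projected gradient descent keeps this quantity at $O(\sqrt T)$ \cite{zinkevich}.

When $S$ is given by inequalities $g_i(x)\le0$, projecting onto it can be expensive. Mahdavi, Jin and Yang \cite{mahdavi} project onto an enclosing ball instead, and obtain regret $O(\sqrt T)$ with $\sum_t g_i(x_t)\le O(T^{3/4})$. Jenatton, Huang and Archambeau \cite{jenatton} make the two exponents adjustable. Such signed sums can be small even when many rounds are badly infeasible. Yuan and Lamperski \cite{yl} rule this out: their main theorem gives regret $O(\sqrt T)$ together with $\sum_t([g_i(x_t)]_+)^2=O(\sqrt T)$, where $[a]_+=\max\{a,0\}$.

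In this paper we analyze their algorithm as an average of subgradient steps, one for the loss and one for each constraint.

\textbf{Convex Case:} We prove their main theorem for every parameter choice it allows. The constraint steps do not increase the distance to a feasible point, so the regret obeys the recursion of ordinary gradient descent. The loss step increases that distance only slightly, so the constraint steps can decrease it only slightly on average. This bounds the violation. The proof needs no Lagrangian, no estimate of the combined gradient, and no lower bound on the regret.

\textbf{Strongly Convex Case:} A separate saddle-point argument is used for this case in \cite{yl}. Here the same two recursions give regret $O(\log T)$ and squared violation $O(\log T)$, which imply their second theorem.

\section{Problem Formulation}

Let $\B$ be the Euclidean ball of radius $R>0$ about the origin, and let $\Pi_\B$ be the projection onto it. We use the following assumptions from \cite{yl}.
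\begin{enumerate}
\item The feasible set $S=\{x\in\B: g_i(x)\le0,\ i=1,\dots,m\}$ is non-empty.
\item Each function $h\in\{f_1,\dots,f_T,g_1,\dots,g_m\}$ is convex and $G$-Lipschitz on $\B$. The subgradient of $h$ that the algorithm uses at $x$ is written $\partial h(x)$, and $\|\partial h(x)\|\le G$.
\end{enumerate}
The learner plays points of $\B$. The quantities to be bounded are $\Reg_T(z)$ for $z\in S$, in particular for the minimizer of $\sum_tf_t$ over $S$, and the total squared violation
\[
V_T=\sum_{t=1}^T\sum_{i=1}^m\big([g_i(x_t)]_+\big)^2 .
\]
A bound on $V_T$ also holds for each constraint separately.

\section{Algorithm}

\subsection{Convex Case}

\begin{algorithm}[h]
\caption{Clipped online gradient descent (Yuan and Lamperski \cite{yl})}
\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\eta,\sigma>0$ and set $x_1=0$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Play $x_t$, receive $f_t$, and set $\lambda_t^i=[g_i(x_t)]_+/(\sigma\eta)$ for $i=1,\dots,m$.
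\STATE $x_{t+1}=\Pi_\B\big(x_t-\eta\,\partial f_t(x_t)-\eta\sum_{i=1}^m\lambda_t^i\,\partial g_i(x_t)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is written in \cite{yl} with subgradients of $[g_i]_+$. The update is the same, because $\lambda_t^i=0$ unless $g_i(x_t)>0$. Substituting $\lambda_t^i$ puts it in the form
\begin{equation}\label{eq:mean}
x_{t+1}=\Pi_\B\Big(\frac{y_0+y_1+\dots+y_m}{m+1}\Big),
\end{equation}
where, suppressing the index $t$,
\[
y_0=x_t-(m+1)\eta\,\partial f_t(x_t),\qquad
y_i=x_t-s_i\,\partial g_i(x_t),\qquad
s_i=\frac{m+1}{\sigma}\,[g_i(x_t)]_+ .
\]

The following is Theorem 1 of \cite{yl}, with explicit constants and an arbitrary stepsize. Complete proofs of all statements are in the supplemental materials below.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, $\sigma=\frac{(m+1)G^2}{2(1-\alpha)}$ and $\eta>0$. For every $z\in S$, Algorithm~\ref{alg} satisfies
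\[
\Reg_T(z)\le\frac{R^2}{2\eta}+\frac{(m+1)G^2\eta T}{2},
\qquad
V_T\le\frac{2\sigma R}{\alpha}\,(R+G\eta T).
\]
In particular, both bounds are $O(\sqrt T)$ for $\eta=\frac1{G\sqrt{(m+1)RT}}$.
\end{theorem}

The form \eqref{eq:mean} explains the choice of $\sigma$, which makes $s_i=2(1-\alpha)[g_i(x_t)]_+/G^2$. If $g_i(x_t)>0$, the linearization of $g_i$ at $x_t$ vanishes on a hyperplane that separates $x_t$ from $S$. Reflecting $x_t$ in this hyperplane would take the stepsize $2g_i(x_t)/\|\partial g_i(x_t)\|^2>s_i$. So $y_i$ lies strictly between $x_t$ and its mirror image, and is closer than $x_t$ to every feasible point.

The recursion that bounds $V_T$ also controls single rounds when a strictly feasible point exists. The next statement is a by-product and is not used for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:step}
In the setting of Theorem~\ref{thm:main}, suppose that $0\in S$ and that some $\bar x\in\B$ has $g_i(\bar x)\le-\delta<0$ for all $i$. Put $\mu=\min\{\delta/(2R),G\}$. Then
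\[
[g_i(x_t)]_+\le\frac{\sigma G^2}{\alpha\mu^2}\,\eta\qquad\text{for all }i,t.
\]
\end{lemma}

For $\eta$ of order $T^{-1/2}$ this is $O(T^{-1/2})$. The single-round bound $O(T^{-1/6})$ of \cite{yl} has a different hypothesis: it assumes smoothness rather than strict feasibility.

\subsection{Strongly Convex Case}

For $H$-strongly convex losses, \cite{yl} uses the stepsize $\eta_t=\frac1{H(t+1)}$ and the multipliers $\lambda_t^i=[g_i(x_t)]_+/((m+1)G^2\eta_t)$. This is \eqref{eq:mean} with $\eta_t$ in place of $\eta$ and with $\sigma=(m+1)G^2$, that is, $\alpha=1/2$.

\begin{theorem}\label{thm:strong}
If every $f_t$ is $H$-strongly convex on $\B$, this update satisfies, for every $z\in S$,
\[
\Reg_T(z)\le\frac{HR^2}2+\frac{(m+1)G^2}{2H}\log(T+1),
\qquad
V_T\le4(m+1)G^2R\Big(R+\frac GH\log(T+1)\Big).
\]
Consequently $\sum_{t=1}^T[g_i(x_t)]_+=O(\sqrt{T\log T})$ for every $i$.
\end{theorem}

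The logarithmic regret and the last conclusion make up Theorem 2 of \cite{yl}. The bound on $V_T$ is not stated there.

\section{Relation with Previous Results}

Since Theorem~\ref{thm:main} allows any stepsize, it contains the trade-off in Propositions 2 and 3 of \cite{yl}, whose exponents go back to \cite{mahdavi,jenatton}.

\begin{proposition}\label{prop:trade}
In Theorem~\ref{thm:main}, take $\eta=cT^{-\beta}$ with $c>0$ and $\beta\in(0,1)$. Then, for every $z\in S$ and every $i$,
\[
\Reg_T(z)\le O(T^{\max\{\beta,1-\beta\}}),\qquad
V_T=O(T^{1-\beta}),\qquad
\sum_{t=1}^T[g_i(x_t)]_+=O(T^{1-\beta/2}).
\]
\end{proposition}

The simplest earlier proof of Theorem~\ref{thm:main} that we know is the original one. It reappears in the thesis \cite{thesis}, and the distributed extension \cite{yps} is built on the same Lagrangian. That proof first bounds the regret of the augmented Lagrangian. Because the Lagrangian's gradient grows with the multipliers, the bound carries an error term in $\sum_t\|\lambda_t\|^2$. This term is absorbed into the penalty, which leaves one inequality involving both $\Reg_T$ and $V_T$. Finally $V_T$ is isolated with the lower bound $\Reg_T\ge-FT$, where $F\le2GR$ bounds the oscillation of the losses.

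Our proof skips these stages by examining one function at a time. The regret recursion \eqref{eq:regret} contains no constraint term, and it holds for any points $y_1,\dots,y_m$ that are no farther from $z$ than $x_t$ is. The violation recursion \eqref{eq:violation} contains no loss value, and it holds with any vector of norm at most $G$ in place of $\partial f_t(x_t)$. Both proofs are elementary, and both use the subgradient inequality and a telescoping distance. Indeed, squaring \eqref{eq:triangle} and retaining the gains \eqref{eq:square} would recover the joint inequality of \cite{yl} with its exact constants. The simplification is that the two quantities never have to be coupled.

The ingredients we use are classical. The points $y_1,\dots,y_m$ are relaxed Polyak steps \cite{polyak}. Averaging such steps to find a feasible point is the idea of Cimmino \cite{cimmino}, carried over to subgradients by dos Santos \cite{santos}. Treating objective steps as small perturbations of a feasibility method is familiar from offline optimization; see, for example, \cite{helou}. The regret recursions are summed as in \cite{zinkevich,hazan}. Our contribution is to recognize Algorithm~\ref{alg} as such an average, with the loss as one more member.

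The closest online analysis is that of Hutchinson and Alizadeh \cite{ha}, who also treat regret and feasibility separately. They study a different algorithm, in which a half-space projection follows each gradient step, and their feasibility proof uses an error bound for the constraint. Lemma~\ref{lem:step} follows their contraction argument, whereas Theorem~\ref{thm:main} needs no error bound. Better bounds on $\sum_t[g_i(x_t)]_+$ than those of Proposition~\ref{prop:trade} are known for other algorithms, which solve a convex program in each round \cite{yi} or weight the constraints by an exponential potential \cite{sv}. Those results do not apply to Algorithm~\ref{alg}.

\section{Conclusion}

The algorithm of Yuan and Lamperski averages one gradient step with $m$ steps that never move away from a feasible point. Telescoping the squared distance to that point bounds the regret, and telescoping the distance itself bounds the squared violation. This proves their theorems for both convex and strongly convex losses.

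\newpage
\begin{center}\textbf{\large Supplemental Materials}\end{center}
\appendix

\section{Proof of Theorem 1}

\begin{proof}
Fix $z\in S$ and put $d_t=\|x_t-z\|$, so that $d_1\le R$ and $d_t\le2R$. In round $t$, write $e_j=\|y_j-z\|$ and $v_i=[g_i(x_t)]_+$. Projection onto $\B$ does not increase the distance to $z$, so \eqref{eq:mean} and the triangle inequality give
\begin{equation}\label{eq:triangle}
d_{t+1}\le\frac{e_0+e_1+\dots+e_m}{m+1}.
\end{equation}
For $h\in\{f_t,g_1,\dots,g_m\}$ and $s\ge0$, expanding the square and using $\langle\partial h(x_t),x_t-z\rangle\ge h(x_t)-h(z)$ gives
\begin{equation}\label{eq:step}
\|x_t-s\,\partial h(x_t)-z\|^2\le d_t^2-2s\big(h(x_t)-h(z)\big)+s^2G^2 .
\end{equation}
Take $h=g_i$ and $s=s_i$. We have $s_ig_i(x_t)=s_iv_i$, $g_i(z)\le0$ and $s_iG^2=2(1-\alpha)v_i$. Hence
\begin{equation}\label{eq:square}
d_t^2-e_i^2\ \ge\ 2\alpha s_iv_i\ =\ \frac{2\alpha(m+1)}{\sigma}\,v_i^2,
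\qquad\text{and in particular } e_i\le d_t .
\end{equation}

\emph{Regret.} Replace $e_1,\dots,e_m$ by $d_t$ in \eqref{eq:triangle}. By convexity of the square, and then \eqref{eq:step} with $h=f_t$ and $s=(m+1)\eta$,
\begin{equation}\label{eq:regret}
d_{t+1}^2\le\frac{e_0^2+m\,d_t^2}{m+1}
\le d_t^2-2\eta\big(f_t(x_t)-f_t(z)\big)+(m+1)\eta^2G^2 .
\end{equation}
Summing over $t$ gives $2\eta\,\Reg_T(z)\le R^2+(m+1)\eta^2G^2T$.

\emph{Violation.} The loss step has length at most $(m+1)\eta G$, so $e_0\le d_t+(m+1)\eta G$. For $i\ge1$ we have $e_i\le d_t\le2R$, so $d_t-e_i\ge(d_t^2-e_i^2)/(4R)$. Thus \eqref{eq:triangle} and \eqref{eq:square} give
\begin{equation}\label{eq:violation}
d_{t+1}\le d_t+\eta G-\frac{\alpha}{2\sigma R}\sum_{i=1}^mv_i^2 .
\end{equation}
Summing over $t$ gives $\frac{\alpha}{2\sigma R}V_T\le R+\eta GT$.
\end{proof}

\section{Proof of Lemma 1}

\begin{proof}
Let $\rho_t$ be the distance from $x_t$ to $S$, and let $M=\max_i[g_i(x_t)]_+$. By convexity, the point $(\delta x_t+M\bar x)/(\delta+M)$ is feasible. It lies within $2RM/\delta$ of $x_t$, so $M\ge\mu\rho_t$.

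Apply the one-round estimates above with $z$ the point of $S$ nearest to $x_t$, so that $d_t=\rho_t$ and $d_{t+1}\ge\rho_{t+1}$. If $\rho_t>0$, the bound $d_t+e_i\le4R$ used for \eqref{eq:violation} can be replaced by $d_t+e_i\le2\rho_t$. This gives
\[
\rho_{t+1}\le\rho_t+\eta G-\frac{\alpha M^2}{\sigma\rho_t}\le(1-\kappa)\rho_t+\eta G,
\qquad
\kappa=\frac{\alpha\mu^2}{\sigma}\le\frac{2\alpha(1-\alpha)}{m+1}<1 .
\]
If $\rho_t=0$, then \eqref{eq:violation} gives $\rho_{t+1}\le\eta G$, so the same recursion holds. Since $\rho_1=0$, induction yields $\rho_t\le\eta G/\kappa$. Finally, $[g_i(x_t)]_+\le G\rho_t$ by Lipschitz continuity.
\end{proof}

\section{Proof of Theorem 2}

\begin{proof}
The recursions \eqref{eq:regret} and \eqref{eq:violation} concern one round, so they hold with $\eta_t$ in place of $\eta$. Strong convexity adds $\frac H2d_t^2$ to the lower bound on $\langle\partial f_t(x_t),x_t-z\rangle$, and therefore subtracts $H\eta_td_t^2$ from the right side of \eqref{eq:regret}. With $\eta_t=\frac1{H(t+1)}$ this reads
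\[
f_t(x_t)-f_t(z)\le\frac H2\big(t\,d_t^2-(t+1)\,d_{t+1}^2\big)+\frac{(m+1)G^2}{2}\,\eta_t .
\]
Sum over $t$ and use $\sum_{t=1}^T\eta_t\le\log(T+1)/H$ to obtain the regret bound. Summing \eqref{eq:violation} gives $V_T\le\frac{2\sigma R}{\alpha}\big(R+G\sum_t\eta_t\big)$, which yields the stated bound because $\sigma=(m+1)G^2$ and $\alpha=1/2$. The last claim follows from the Cauchy--Schwarz inequality $\sum_t[g_i(x_t)]_+\le\sqrt{TV_T}$.
\end{proof}

\section{Proof of the Proposition}

\begin{proof}
Substitute $\eta=cT^{-\beta}$ in Theorem~\ref{thm:main} and use $\sum_t[g_i(x_t)]_+\le\sqrt{TV_T}$.
\end{proof}

\end{document}
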